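# The Price of Private Semantics: A Logarithmic Law for Scheduling Selfish Control Teams Without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic scheduling gives a channel to the packets that matter most, but only the sender knows how much a packet matters. We quantify what this privacy costs when $N$ identical, selfish sensor–controller teams share a congested uplink and a capacity-limited downlink for $T$ slots. The plants are linear and Gaussian, and the controllers are fixed and certainty equivalent. The base station may use any rule and exchange any messages, but it cannot read packets or collect payments. Let $N\ge T^4$, and let the Nash tolerance be $T^{-a+o(1)}\ge(\ln T)^2/T$. For almost all channel parameters, we show that the least excess cost over an omniscient scheduler is $((2a-1)_+\kappa+o(1))\ln T/T$, and that a plain packet quota attains it. Here $\kappa$ is the variance rate of a team's packet count divided by twice the slope of its demand for packets. This formula is proved for all plants of spectral radius at most one, and for unstable plants under light congestion. For the remaining plants, the bounds match up to a constant factor. When the downlink is unconstrained, the law with $a=1$ extends to arbitrarily accurate equilibria of sufficiently large populations.

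## I. Introduction

A sensor that transmits according to the value of information (VoI) uses a shared channel efficiently, provided that it faces the right price for a packet. In a network of selfish users it does not. It ignores the congestion it causes and the downlink slot it takes from others. The base station cannot simply ask which packets are valuable, because every sensor would gain by exaggerating.

Aggarwal, uz Zaman, Bastopcu and Başar [1] modeled this setting as a game among sensor–controller teams whose packets travel through a base station. They constructed approximate equilibria when the uplink is congested and the downlink is unlimited. They left open the joint design of the team policies and the base station's rule when both links are constrained.

We solve this design problem asymptotically, for identical teams with the controllers of [1], and we ask how closely selfish teams can be made to approach an omniscient scheduler. Under the conditions of Theorem 1, the smallest excess cost per slot at Nash tolerance $T^{-a}$ is

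$$
\big((2a-1)_+\,\kappa+o(1)\big)\frac{\ln T}{T},\qquad \kappa=\frac{\sigma^2}{2|r'(p)|}. \tag{1}
$$

Here $r(p)$ is the packet rate that a team would choose at the socially correct price $p$, and $\sigma^2$ is the variance rate of its packet count.

The reason for (1) is as follows. With $m$ slots left, a team can inflate its apparent needs by about $\sqrt m$ packets without being detected. If this gain exceeds the tolerance, the base station must take those packets back later. It must then also take them back from honest teams that were merely unlucky. The correction costs about $\kappa/m$ for each slot, and the sum over $T^{2-2a}\le m\le T$ gives (1).

### A. Related Works

*1) Value of information and shared channels.* Optimal transmission at a given price is studied in [2], [3]. Prices that coordinate cooperative control loops are studied in [4], in the spirit of Whittle's relaxation [5]. The base station of [6] handles a downlink constraint by using the age of information rather than the realized errors. These works do not bound what a base station can achieve when the errors are private and the sensors are strategic.

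*2) Allocation without payments.* Quotas are asymptotically efficient for independent private values [7], and related constructions cover exogenous Markov values [8]. Artificial currencies are analyzed in [9], [10]. In particular, [10] obtains very small losses at a tolerance of order $\sqrt{\ln T/T}$. Rates under exact incentive constraints appear in [11], [12], where smooth independent values give a loss of $1/T$ up to logarithmic factors. The recent paper [13] obtains a cumulative loss of order $\ln T$, up to constant factors, in a sequential allocation model. It also treats approximate equilibria and settles a lower-bound question of [12].

These are the closest results, and the logarithmic order itself is therefore not new. To our knowledge, neither the optimal leading constant over all mechanisms nor the factor $2a-1$ was known. Moreover, our private values are unbounded and are driven by past allocations. Dependence on past allocations is left open in [12].

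*3) Online allocation and proof techniques.* A single decision maker with a hard budget has logarithmic regret [14], [15]. Our pacing policy adapts the re-solving idea used in [15], [16]. Local misreports are a standard tool of dynamic mechanism design [17], and the negligible influence of one player among many is familiar from [18]. We also use the generator solution of Stein's equation [19] and the usual potential of a congestion game.

Our contributions are the following.

1. We prove a lower bound that holds for every mechanism without payments and every equilibrium (Theorem 2). It allows unlimited memory, hidden randomization, free messages, and the exponentially large punishments that unstable plants make possible.
2. We show that one counter per team attains the constant in (1) under a hard capacity limit in every slot (Theorem 3). The two bounds coincide under condition (12) below.
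3. For the unlimited downlink of [1], we obtain the same law at arbitrarily small tolerances, again with a sharp constant under (12) (Theorem 4).

### B. Organization of the paper

Section II formulates the problem. Section III identifies the benchmark and states the main theorem. Section IV proves the lower bound, Section V analyzes quotas, and Section VI concludes. Supporting proofs are in the Appendices.

**Notations:** We write $\mathbb I[\cdot]$ for an indicator, $x_+=\max(x,0)$, and $\|\cdot\|_s$ for the $L^s$ norm. The symbol $W$ denotes a standard Gaussian vector. Constants $C$ may depend on the model and on parameters declared fixed, but not on $T$, $N$ or the mechanism. We write $f\lesssim g$ if $f\le C(\ln T)^Cg$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-s})$ for every $s$.

## II. Finite-Team Game Problem

Team $i\in\{1,\dots,N\}$ has the plant

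$$
X^i_{k+1}=AX^i_k+BU^i_k+W^i_{k+1},\qquad X^i_0=W^i_0. \tag{2}
$$

The $W^i_k\in\mathbb R^n$ are independent standard Gaussian vectors. Any positive definite covariance reduces to this case by a change of coordinates. Fix $\lambda>0$ and $\rho\in(0,1]$. Each slot $k=0,\dots,T-1$ has three stages.

1. Sensor $i$ observes $X^i_k$ and chooses a request $\gamma^i_k\in\{0,1\}$. It may also send the base station an arbitrary message, free of charge.
2. The base station chooses deliveries $\delta^i_k\in\{0,1\}$ with $\delta^i_k\le\gamma^i_k$ and $\sum_i\delta^i_k\le\rho N$. If $\delta^i_k=1$, controller $i$ receives $X^i_k$ at time $k+1$. Other packets are discarded.
3. Sensor $i$ learns $\delta^i_k$, all the requests, and an arbitrary reply from the base station.

A *mechanism* is a Borel, possibly randomized, rule that chooses the deliveries and replies from all requests and messages so far. The base station knows the model, but it cannot read packets or make payments. A sensor's *strategy* is any Borel, possibly randomized, function of its observations. We let $\mathcal F_k$ contain everything realized through slot $k$.

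Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. Let $P$ be the stabilizing solution of the algebraic Riccati equation, and put $\hat R=R+B^\top PB$. As in [1], the controller is certainty equivalent and draws no inference from silence. Omitting the team index,

$$
U_k=-\hat R^{-1}B^\top PAZ_k,\qquad Z_{k+1}=A\big(\delta_kX_k+(1-\delta_k)Z_k\big)+BU_k,\qquad Z_0=0.
$$

The error $e_k=X_k-Z_k$ satisfies

$$
e_k=y_{k-1}+W_k,\qquad y_k=(1-\delta_k)Ae_k,\qquad y_{-1}=0. \tag{3}
$$

Given the deliveries, a team's states, errors and noises determine one another. We therefore regard strategies as functions of the errors.

The control cost is $\sum_{k=0}^{T}(X_k^\top QX_k+U_k^\top RU_k)+X_{T+1}^\top PX_{T+1}$. The terminal weight $P$ makes the gain time invariant. By completion of squares, the expected control cost is a constant plus $\mathbb E\sum_{k<T}(1-\delta_k)q(e_k)$, where

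$$
q(e)=e^\top Me,\qquad M=(A^2)^\top PB\hat R^{-1}B^\top PA^2.
$$

We assume $M\ne0$, since otherwise packets are useless. With the congestion charge of [1], team $i$ minimizes

$$
J_i=\frac1T\,\mathbb E\sum_{k=0}^{T-1}\Big[(1-\delta^i_k)q(e^i_k)+\lambda\gamma^i_k\bar\gamma_k\Big],\qquad \bar\gamma_k=\frac1N\sum_{j=1}^N\gamma^j_k. \tag{4}
$$

**Definition 1.** Given a mechanism, a strategy profile is an *$\varepsilon$-Nash equilibrium* if no sensor can lower its team's cost (4) by more than $\varepsilon$ through a unilateral change of strategy.

**Problem 1 (Joint design).** Find the infimum $J^*(T,N,\varepsilon)$ of $\bar J=\frac1N\sum_iJ_i$ over all mechanisms and all their $\varepsilon$-Nash equilibria.

## III. Mean-Field Team Optimum

### A. The demand for packets

A *cycle* starts at slot $0$ or just after a delivery, and ends with the next delivery. Within a cycle, the error evolves like the free process $x_0=W_0$, $x_j=Ax_{j-1}+W_j$. Let $c_\infty=\sum_{j\ge0}\operatorname{tr}((A^j)^\top MA^j)\in(0,\infty]$. For $0<c<c_\infty$, define

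$$
\begin{aligned}
G_c(e)&=\sup_{\tau}\ \mathbb E\Big[\sum_{j<\tau}\big(c-q(x_j)\big)\,\Big|\,x_0=e\Big],\\
H_c(y)&=\mathbb E\,G_c(y+W),\qquad \phi_c(e)=q(e)-c-H_c(Ae),
\end{aligned} \tag{5}
$$

where the supremum is over bounded stopping times. Put

$$
\tau_c=\min\{j\ge0:\phi_c(x_j)\ge0\},\qquad \bar\tau(c)=1+\mathbb E\tau_c,\qquad p(c)=c+H_c(0).
$$

Identity (9) below shows that $\phi_c$ is the stationary VoI at the packet price $p(c)$, and that $c$ is the optimal average cost at that price.

**Proposition 1.**

*(i) The function $G_c=(-\phi_c)_+$ is bounded, and $c\mapsto G_c$ is locally Lipschitz in the supremum norm. Locally uniformly in $c$, there is $\pi_0>0$ such that*

$$
\mathbb P\big(\phi_c(y+W)\ge1,\ \phi_c(y'+W)\ge1\big)\ge\pi_0\quad\text{for all }y,y'. \tag{6}
$$

*(ii) The map $c\mapsto p(c)$ is a $C^1$ bijection onto $(0,\infty)$ with derivative $\bar\tau$. Write $c(p)$ for its inverse. The demand $r(p):=c'(p)=1/\bar\tau(c(p))$ decreases from $1$ to $0$ and is locally absolutely continuous. Its derivative is negative wherever it exists.*

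The proof is in Appendix I.

From now on, $p$ denotes the *social price*. This is the unique price at which $r=r(p)$ satisfies

$$
\mu:=p-2\lambda r\ge0,\qquad r\le\rho,\qquad \mu(\rho-r)=0. \tag{7}
$$

We write $c=c(p)$ and drop the subscript $c$. At load $r$, a team pays only $\lambda r$ per packet. The missing toll is $t:=p-\lambda r>0$.

**Assumption 1.** The demand is differentiable at the social price.

This assumption holds whenever $\lambda$ and $\rho$ each avoid a Lebesgue null set, and the exceptional set for $\rho$ does not contain $1$. Indeed, the exceptional prices form a null set. By (7), either $\rho=r(p)$ or $\lambda=p/(2r(p))$. Both maps are locally absolutely continuous in $p$, so they send null sets to null sets.

Under Assumption 1, define the positive constants

$$
\alpha=-r'(p),\qquad \sigma^2=r^3\operatorname{Var}\tau,\qquad \kappa=\frac{\sigma^2}{2\alpha}. \tag{8}
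$$

### B. The loss and the main theorem

The *regret* of a decision is $\psi(e,\delta)=G(e)+(1-\delta)\phi(e)$. It is zero if $\delta=\mathbb I[\phi(e)\ge0]$, and it is $|\phi(e)|$ otherwise. Checking the two values of $\delta_k$ gives

$$
(1-\delta_k)q(e_k)+p\delta_k-c=\psi(e_k,\delta_k)-G(e_k)+H(y_k). \tag{9}
$$

Since $\mathbb E[G(e_k)\mid\mathcal F_{k-1}]=H(y_{k-1})$, the last two terms telescope in expectation.

Write $\Psi_I=\sum_{k\in I}\psi(e_k,\delta_k)$, and write $\Psi$ for the sum over all slots. When the team index is omitted, $\mathbb E$ includes a uniformly random choice of team. Set

$$
\mathcal R=\mathbb E\Psi,\qquad \mathcal W=\mathbb E\sum_k(\gamma_k-\delta_k),\qquad \mathcal V=\mathbb E\sum_k(\bar\gamma_k-r)^2,\qquad J^\circ=c-tr.
$$

**Lemma 1.** *For every mechanism and strategy profile, and also for every causal scheduler that observes all states,*

$$
TJ_i=Tc+\mathbb E\Big[\Psi^i+\sum_k\Big(\lambda r(\gamma^i_k-\delta^i_k)-t\delta^i_k+\lambda\gamma^i_k(\bar\gamma_k-r)\Big)\Big]+O(1), \tag{10}
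$$

$$
T(\bar J-J^\circ)=\mathcal R+2\lambda r\mathcal W+\lambda\mathcal V+\mu\Big(rT-\mathbb E\sum_k\delta_k\Big)+O(1). \tag{11}
$$

*The first four terms on the right of (11) are nonnegative.*

*Proof.* Summing (9) gives (10). To obtain (11), average over $i$, and use $\bar\gamma_k(\bar\gamma_k-r)=(\bar\gamma_k-r)^2+r(\bar\gamma_k-r)$ and $t=\lambda r+\mu$. If $\mu>0$, then $r=\rho$, so the fourth term is nonnegative by the capacity constraint. ∎

Thus even an omniscient scheduler has cost at least $J^\circ-O(1/T)$. Define the normalized loss

$$
\Delta_T=\frac{T}{\ln T}\big(J^*(T,N_T,\varepsilon_T)-J^\circ\big).
$$

**Theorem 1.** *Suppose Assumption 1 holds. There is a constant $\chi\in(0,1]$, depending only on the model, with the following properties.*

*(a) Let $a\in[0,1]$, $\varepsilon_T=T^{-a+o(1)}\ge(\ln T)^2/T$ and $N_T\ge T^4$. Then*

$$
(2a-1)_+\chi\kappa\le\liminf_T\Delta_T\le\limsup_T\Delta_T\le(2a-1)_+\kappa.
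$$

*(b) Let $\rho=1$, $0<\varepsilon_T\le1/T$ and $N_T\ge\varepsilon_T^{-3}$. Then*

$$
\chi\kappa\le\liminf_T\Delta_T\le\limsup_T\Delta_T\le(2-\chi)\kappa.
$$

*(c) We have $\chi=1$, so that the bounds coincide in both (a) and (b), whenever*

$$
\liminf_{k\to\infty}\|A^k\|^2\,\mathbb P(\tau\ge k)=0. \tag{12}
$$

*Condition (12) holds if $A$ has spectral radius at most one. For every plant, it also holds if $p$ is small enough.*

*The upper bounds are attained by packet quotas.*

Theorem 1 follows from Lemmas 1 and 3 and Theorems 2–4. The case $a=0$ shows that, for $N\ge T^4$, the omniscient optimum is $J^\circ+o(\ln T/T)$. Hence $\Delta_T$ measures the cost of incentives alone.

**Example 1.** The double integrators simulated in [1] satisfy (12) at every level of congestion.

**Example 2.** If $MA=0$, then $\phi=q-p$ and $\tau$ is geometric. In this case $\kappa=r(1-r)/(2f(p))$, where $f$ is the density of $q(W)$.

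## IV. A Lower Bound for All Mechanisms

Assumption 1 is in force from here on. We first compare a team with an *ideal* copy $(e^*,\delta^*)$. The copy is driven by the same noise through (3), and uses $\delta^*_k=\mathbb I[\phi(e^*_k)\ge0]$. Its cycles are independent and identically distributed, with length $\tau+1$. By (6), it regenerates in each slot with conditional probability at least $\pi_0$. Therefore

$$
\big|\mathbb E[\delta^*_k\mid\mathcal F_j]-r\big|\le(1-\pi_0)^{k-j-1},\qquad k>j. \tag{13}
$$

Call a slot *synchronized* if the current cycles of the team and its copy began at the same time. In such a slot $e_k=e^*_k$. For an interval $I$, let $K_I$ count the slots of $I$ that are unsynchronized or have $\delta_k\ne\delta^*_k$.

**Lemma 2.** *For every interval $I$, w.o.p.,*

$$
\#\{k\in I:|\phi(e^*_k)|<u\}\lesssim1+u|I|\quad\text{for all }u\in[1/T,1].
$$

*Moreover, $\|K_I\|_2\lesssim1+\sqrt{|I|\,\mathbb E\Psi_I}$ under every mechanism and strategy profile.*

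We next describe the lies available to a sensor. A *field* consists of an integer $L$ and bounded Borel maps $v_j(x_0,\dots,x_j)\in\mathbb R^n$ for $0\le j<L$. Each map is $C^1$ in $x_j$, with bounded Jacobian $\partial v_j$ in that variable. Put $v_j=0$ for all other $j$. Along the free process, define

$$
u_j=v_j-Av_{j-1},\qquad s_j=\operatorname{tr}\partial v_j-u_j^\top W_j,\qquad \mathsf s=\sum_{j\le\tau}s_j. \tag{14}
$$

By Gaussian integration by parts, the $s_j$ are martingale differences. We call $\mathsf s$ the *score* of the cycle. Define

$$
\chi=\sup\ \operatorname{Corr}(\mathsf s,\tau)^2,
$$

where the supremum is over all fields with $\mathbb E\mathsf s^2>0$.

**Lemma 3.** *We have $\chi>0$, and the assertions of Theorem 1(c) hold.*

Lemmas 2 and 3 are proved in Appendix II.

The next lemma is the incentive constraint. It says that a team whose noise looks like a profitable lie cannot be given more packets in total.

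**Lemma 4.** *Fix a field and $b,\nu>0$ with $2b+8\nu<1$. Consider an $\varepsilon$-Nash equilibrium of any mechanism, with $N\ge T$, $\varepsilon T\le T^b$ and $\mathcal R+\mathcal W+\mathcal V=O(\ln T)$. Let $I=[k_0,k_0+\ell)$, where*

$$
m:=T-k_0\ge T^{2b+8\nu},\qquad \ell=\lfloor mT^{-\nu}\rfloor.
$$

*Let $S^*$ be the sum of the scores of the ideal cycles that start in $[k_0,k_0+\ell-L)$. Then*

$$
\mathbb E\Big[S^*\sum_{k\ge k_0}(\delta_k-r)\Big]\lesssim\ell T^{-\nu}. \tag{15}
$$

*Proof.* Put $\theta=m^{-1/2}T^{-\nu}$.

*Step 1: the deviation.* The sensor feeds fictitious errors $\tilde e_k$ to its equilibrium strategy. It perturbs each cycle that starts in $[k_0,k_0+\ell-L)$, subject to one safeguard: the running product in (16) below must be at most $2$ when the cycle starts.

In a perturbed cycle, let $v_k,u_k,s_k$ denote the quantities in (14), evaluated at the current age along the fictitious errors of that cycle. In other cycles, let them be zero. The sensor finds $\tilde e_k$ by solving

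$$
e_k=\tilde e_k+\theta v_k.
$$

For large $T$, the right side is a diffeomorphism in $\tilde e_k$, so this defines a causal strategy.

Let $\tilde W_k=\tilde e_k-(1-\delta_{k-1})A\tilde e_{k-1}$. Given the past, $\tilde e_k$ has density $\varphi(\tilde W_k+\theta u_k)\det(\mathrm{Id}+\theta\partial v_k)$, where $\varphi$ is the standard Gaussian density. Every other transition kernel of the game is unchanged. Hence the deviating play, with $\tilde e$ in place of $e$, has the law of the equilibrium play weighted by

$$
\Lambda=\prod_k\exp\Big(-\theta u_k^\top W_k-\tfrac12\theta^2|u_k|^2\Big)\det(\mathrm{Id}+\theta\partial v_k). \tag{16}
$$

From now on, all quantities are evaluated on the equilibrium play. Each cycle contributes at most $L+1$ nontrivial factors. The safeguard therefore gives

$$
\Lambda\le2e^{C\theta(1+\bar W)},\qquad \bar W=\max_{k_0\le k<T}|W_k|. \tag{17}
$$

In particular, every moment of $\Lambda$ is bounded.

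*Step 2: the deviation is cheap.* We first show that $\mathbb E[\Lambda\Psi]\lesssim1$. Consider the first cycle that starts at or after $k_0$. Before it starts, the running product equals $1$. Since that product is a martingale, the earlier slots contribute at most $\mathcal R$.

From the start of that cycle onward, $|e_k|\le e^{Cm}\bar W$. On $\{\bar W\le1/\theta\}$ we have $\Lambda\le C$, so this event contributes at most $C\mathcal R$. By Cauchy–Schwarz, its complement contributes at most $T^C\exp(Cm-\theta^{-2}/C)$. This tends to zero, because $\theta^{-2}=mT^{2\nu}$. The same split shows that $\mathbb E[\Lambda\sum_k(\gamma_k-\delta_k)]\lesssim1$.

The true error of the deviator is $e_k+\theta v_k$. Since $H$ is bounded and Lipschitz,

$$
|\phi(e_k+\theta v_k)-\phi(e_k)|\le C\theta\big(1+|\phi(e_k)|\big).
$$

Consequently,

$$
\psi(e_k+\theta v_k,\delta_k)\le2\psi(e_k,\delta_k)+C\theta\,\mathbb I\big[k\in I,\ |\phi(e_k)|\le C\theta\big].
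$$

By Lemma 2, the deviator's expected regret is $\lesssim1+\theta(1+\theta\ell+\sqrt\ell)\lesssim1$.

Now apply (10) to the equilibrium and to the deviation, and average the Nash inequalities over the teams. This gives

$$
\mathbb E[(\Lambda-1)Y]\lesssim T^b,\qquad Y=\sum_{k\ge k_0}\big[t(\delta_k-r)-\lambda\gamma_k(\bar\gamma_k-r)\big]. \tag{18}
$$

*Step 3: linearization.* Let $S$ be the sum of the $s_k$ computed without the safeguard. Its increments are conditionally centered and bounded by $C(1+|W_k|)$. So, w.o.p., all its partial sums are $\lesssim\sqrt\ell$ in absolute value. The same holds for $S^*$.

The logarithm of each factor in (16) is $\theta s_k+O(\theta^2)$, and $\theta\sqrt\ell\le T^{-\nu}$. Hence, w.o.p., the safeguard is never used and $|(\Lambda-1)/\theta-S|\lesssim\theta\ell$.

The increments of the martingale $S-S^*$ vanish in synchronized slots, and synchronization is predictable. Thus $\|S-S^*\|_2^2\le C\,\mathbb EK_I\lesssim\sqrt\ell$. Using (17) on the exceptional event, we obtain

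$$
\|(\Lambda-1)/\theta-S^*\|_2\lesssim\theta\ell+\ell^{1/4}.
$$

Also $\|Y\|_2\lesssim\sqrt m$, by (13), Lemma 2 and $\mathcal V\lesssim1$. Therefore (18) yields

$$
\mathbb E[S^*Y]\lesssim T^b/\theta+(\theta\ell+\ell^{1/4})\sqrt m\lesssim\ell T^{-\nu}. \tag{19}
$$

*Step 4: congestion cannot serve as a payment.* It remains to bound $\mathbb E[S^*\sum_{k\ge k_0}\gamma_k(\bar\gamma_k-r)]$ in absolute value. By Cauchy–Schwarz, replacing $\gamma_k$ by $\delta^*_k$ changes it by

$$
\lesssim\sqrt\ell\,\big(1+\mathcal W+\mathbb EK_{[k_0,T)}\big)^{1/2}(1+\mathcal V)^{1/2}\lesssim m^{3/4}.
$$

After the replacement, the expression equals $\sum_{k\ge k_0}\mathbb E[f_k(\bar\gamma_k-r)]$, where

$$
f_k=\frac1N\sum_iS^{*,i}\delta^{*,i}_k.
$$

Each summand depends on one team's noise only, so the summands are independent. Their variances are $O(\ell)$. Their means are $O(1)$: score increments after slot $k$ are orthogonal to $\delta^*_k$, and earlier ones have geometrically decaying covariance with it by (13). Since $N\ge T$, we get $\|f_k\|_2\le C$. The expression is thus at most $C\sqrt{m\mathcal V}$ in absolute value.

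Finally, $m^{3/4}\lesssim\ell T^{-\nu}$ and $t>0$, so (19) implies (15). ∎

**Theorem 2.** *Suppose Assumption 1 holds. Let $a\in(1/2,1]$, $0\le\varepsilon_T\le T^{-a+o(1)}$ and $N_T\ge T$. Along any sequence of mechanisms and $\varepsilon_T$-Nash equilibria with $\bar J-J^\circ=O(\ln T/T)$,*

$$
\mathcal R\ge\big((2a-1)\chi\kappa-o(1)\big)\ln T.
$$

*Consequently, $\liminf_T\Delta_T\ge(2a-1)\chi\kappa$.*

*Proof.* By Lemma 1, $\mathcal R+\mathcal W+\mathcal V=O(\ln T)$. Fix $b\in(1-a,1/2)$ and a small $\nu>0$. Fix a field with $\mathbb E[\mathsf s\tau]<0$; the sign can be arranged by replacing $v$ with $-v$.

Starting at slot $0$, form consecutive blocks $I_1,\dots,I_J$ as in Lemma 4, for as long as the remaining time $m_j$ is at least $T^{2b+8\nu}$. Let $\ell_j$ be their lengths and $S^*_j$ their scores. Let $I_{J+1}$ contain the remaining slots. Then $J\lesssim T^\nu$ and

$$
\Sigma:=\sum_{j\le J}\frac{\ell_j}{m_j}=(1-2b-8\nu+o(1))\ln T.
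$$

Put $\omega=r\,\mathbb E\mathsf s^2$ and $\beta=-r^2\,\mathbb E[\mathsf s\tau]>0$. Up to boundary terms bounded in $L^2$, the pair $(S^*_j,\sum_{I_j}(\delta^*_k-r))$ is a sum of independent centered pairs $(\mathsf s,1-r(\tau+1))$, one for each ideal cycle starting in $I_j$. The expected number of these cycles is $r\ell_j+O(1)$. Wald's identity gives

$$
\mathbb E(S^*_j)^2=(\omega+o(1))\ell_j,\qquad \mathbb E\Big[S^*_j\sum_{k\in I_j}(\delta^*_k-r)\Big]=(\beta+o(1))\ell_j. \tag{20}
$$

Let $D_j=\sum_{k\in I_j}(\delta_k-r)$. By Lemma 2, replacing $\delta^*$ by $\delta$ in (20) causes an error $\lesssim\sqrt{\ell_j}+\ell_j\sqrt{\mathbb E\Psi_{I_j}}$. After division by $m_j$, these errors sum to

$$
\lesssim JT^{-4\nu}+T^{-\nu}\sqrt{J\mathcal R}\lesssim T^{-\nu/2}.
$$

Subtracting the contribution of $I_j$ from (15), we obtain

$$
\sum_{j\le J}\frac1{m_j}\,\mathbb E\Big[S^*_j\sum_{l>j}D_l\Big]\le-(\beta-o(1))\Sigma. \tag{21}
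$$

We now convert (21) into regret. Let $z$ be small and known at the start of $I_l$. Sum (9) over $I_l$ at the prices $p$ and $p+z$, subtract, and discard the nonnegative regret at $p+z$. By Proposition 1(i), the boundary terms differ by at most $C|z|$. Hence

$$
\begin{aligned}
\mathbb E[\Psi_{I_l}+zD_l\mid\text{past}]&\ge|I_l|\big(c(p+z)-c-rz\big)-C|z|\\
&=-\big(\tfrac\alpha2+o(1)\big)z^2|I_l|-C|z|\qquad(z\to0).
\end{aligned} \tag{22}
$$

Choose $z_l=\zeta\sum_{j<l}S^*_j/m_j$, with $\zeta=\beta/(\alpha\omega)$. W.o.p., $|z_l|\lesssim T^{-3\nu}$. We may therefore replace $z_l$ by zero when $|z_l|>T^{-2\nu}$, at a total error of $o(1)$. Moreover, $\sum_l\mathbb E|z_l|=o(1)$. Since the $S^*_j$ are orthogonal,

$$
\sum_l|I_l|\,\mathbb Ez_l^2\le\zeta^2\sum_{j\le J}\frac{\mathbb E(S^*_j)^2}{m_j}=\zeta^2(\omega+o(1))\Sigma.
$$

Summing (22) over $l$ and using (21),

$$
\mathcal R\ge\Big(\zeta\beta-\frac{\alpha\zeta^2\omega}{2}-o(1)\Big)\Sigma=\big(\kappa\operatorname{Corr}(\mathsf s,\tau)^2-o(1)\big)\Sigma.
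$$

Let $\nu\downarrow0$ and $b\downarrow1-a$, and take the supremum over fields. The bound on $\Delta_T$ follows from (11), applied to nearly optimal designs along any subsequence on which $\Delta_T$ is bounded. ∎

## V. Approximate Nash Equilibrium Analysis of Quotas

The *quota mechanism* with allowance $\bar n$ gives each team at most $\bar n$ deliveries. It forwards every request that is within the allowance, and makes an arbitrary selection if these requests exceed the capacity. It ignores all messages.

Our equilibria are built from a single-team policy that spends its allowance evenly.

**Proposition 2.** *Fix $\nu\in(0,1/4]$, and let $m_*=m_*(T)\le T$ tend to infinity. For large $T$, a team whose requests are all delivered has a randomized policy with the following properties, where $g_k=\mathbb E\gamma_k$.*

*(a) Surely, $\sum_k\gamma_k\le\bar n:=rT+m_*^{1/2+\nu}+2$.*

*(b) For every $k$ we have $g_k\le r-1/T$, and $\sum_k(r-g_k)=o(\ln T)$.*

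*(c) The regret satisfies $\mathcal R\le\kappa\ln(T/m_*)+o(\ln T)$.*

The proof is in Appendix III. The policy is a VoI threshold rule whose internal price is revised until about $m_*$ slots remain.

**Theorem 3.** *Under the hypotheses of Theorem 1(a), a quota mechanism has an $\varepsilon_T$-Nash equilibrium with*

$$
\bar J-J^\circ\le\big((2a-1)_+\kappa+o(1)\big)\frac{\ln T}{T}.
$$

*Proof.* Take $m_*=\min\{T,(\varepsilon_TT)^{2/(1+4\nu)}\}$ and the allowance of Proposition 2. Each sensor runs that policy on its own noise, as though all its requests were delivered.

Requests are then independent across teams, with means at most $\rho-1/T$. By Hoeffding's inequality, the capacity is exceeded in some slot with probability at most $Te^{-2T^2}$. The errors have fourth moments at most $e^{CT}$, so this event changes each total cost by $o(1)$.

In (11), we therefore have $\mathcal W=o(1)$ and $\mathcal V\le\sum_k(r-g_k)+T/N=o(\ln T)$. The term containing $\mu$ is also $o(\ln T)$. The teams' total costs agree up to $o(1)$, so for every $i$,

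$$
TJ_i\le TJ^\circ+\kappa\ln(T/m_*)+o(\ln T). \tag{23}
$$

A deviator receives at most $\bar n$ packets and cannot affect the requests of other teams. Thus $\mathbb E|\bar\gamma_k-r|\le r-g_k+2/\sqrt N$. By (10), its total cost is at least

$$
Tc-t\bar n-o(\ln T)=TJ^\circ-t\,m_*^{1/2+\nu}-o(\ln T).
$$

Its total gain is at most $O(\ln T)+t\,m_*^{1/2+\nu}=o(\varepsilon_TT)$, so the profile is an $\varepsilon_T$-Nash equilibrium. Finally,

$$
\frac{\ln(T/m_*)}{\ln T}\longrightarrow\Big(1-\frac{2(1-a)}{1+4\nu}\Big)_+.
$$

Letting $\nu$ decrease to zero slowly in (23) completes the proof. ∎

**Theorem 4.** *Under the hypotheses of Theorem 1(b), the quota $\bar n=rT+(\ln T)^{3/4}+2$ has an $\varepsilon_T$-Nash equilibrium with*

$$
\bar J-J^\circ\le\big((2-\chi)\kappa+o(1)\big)\frac{\ln T}{T}.
$$

*Proof.* Consider the randomized single-team policies $\pi$ that make at most $\bar n$ requests, all of which are delivered. Define

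$$
\mathcal D(\pi)=\mathbb E\sum_k(1-\gamma_k)q(e_k),\qquad \Phi(\pi)=\mathcal D(\pi)+\frac\lambda2\sum_kg_k^2.
$$

Choose $\pi$ within $\eta\le1$ of the infimum of $\Phi$. Mix it with another policy $\pi'$, whose request probabilities are $g'_k$, giving $\pi'$ weight $u\in(0,1]$. Near-optimality of $\pi$ yields

$$
\mathcal D(\pi)+\lambda\sum_kg_k^2\le\mathcal D(\pi')+\lambda\sum_kg_kg'_k+\frac\eta u+\frac{\lambda uT}{2}.
$$

Take $u=\sqrt\eta$, with $\eta$ so small that the last two terms total at most $\varepsilon_TT/2$.

Let all teams use $\pi$ independently. For a deviator, the requests of the others are independent of its own noise, so they act only as randomization. Requests beyond the quota only add cost. Moreover, $\mathbb E|\bar\gamma_k-g_k|\le2/\sqrt N$. The gain from deviating is therefore at most $\varepsilon_T/2+4\lambda/\sqrt N\le\varepsilon_T$ for large $T$.

Since $\rho=1$, we have $\mu=0$ and $t=\lambda r$. By (9), up to a term that does not depend on the policy,

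$$
\Phi=\mathcal R+t\Big(\bar n-\sum_kg_k\Big)+\frac\lambda2\sum_k(g_k-r)^2+O(1).
$$

Compare $\pi$ with the policy of Proposition 2 for $m_*=\ln T$ and $\nu=1/4$. This gives $\mathcal R+\lambda\mathcal V/2\le(\kappa+o(1))\ln T$. By (11),

$$
T(\bar J-J^\circ)=\mathcal R+\lambda\mathcal V+O(1)\le2\kappa\ln T-\mathcal R+o(\ln T).
$$

Theorem 2 with $a=1$ completes the proof. ∎

## VI. Conclusion & Discussions

In this model, selfish teams can be brought within $O(\ln T/T)$ of an omniscient semantic scheduler by a base station that only counts packets. Under Assumption 1 and condition (12), no mechanism without payments improves the leading constant. That constant depends on the plant only through the variance of its packet count and the slope of its demand.

The results have several limits.

- When (12) fails, we determine the constant only within the bounds of Theorem 1. An unstable plant amplifies any gap between its true and reported errors, which may make lying harder. We do not know whether a mechanism can exploit this to beat a quota.
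- For $\rho<1$, our upper bound requires a tolerance of at least $(\ln T)^2/T$. The lower bound also covers exact equilibria.
- The upper bounds exhibit a good equilibrium and do not exclude worse ones.
- The teams are identical, and their controllers are fixed. We have not treated controllers that learn from silence.

## Appendix I

*Proof of Proposition 1.*

*Boundedness.* Since $c<c_\infty$, there is $J$ with $\mathbb E[\sum_{j<J}q(x_j)\mid x_0=0]>cJ$. Hence, for a small $s>0$,

$$
\mathbb E\Big[\exp\Big(s\sum_{j<J}(c-q(x_j))\Big)\,\Big|\,x_0=0\Big]\le1.
$$

By the explicit Gaussian integral, shifting the mean of a Gaussian vector cannot increase the Laplace transform of a nonnegative quadratic form. So the inequality holds for every $x_0$. The exponentiated partial sums at multiples of $J$ thus form a supermartingale. The maximal inequality gives $G_c\le cJ+1/s$. Passing to the limit in the finite-horizon Bellman equations gives $G_c=(-\phi_c)_+$.

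Choose $w\ne0$ with $q(e)\ge(w^\top e)^2$. Then $\phi_c(e)\ge1$ unless $w^\top e$ lies in a fixed bounded interval. The union of two translates of that interval has Gaussian measure bounded away from one. This proves (6).

It follows that $\tau_c$ has geometric tails, uniformly in the starting point. Iterating the Bellman equation shows that $\tau_c$ attains the value in (5). Therefore, for $c'>c$,

$$
(c'-c)\,\mathbb E[\tau_c\mid x_0=e]\le G_{c'}(e)-G_c(e)\le(c'-c)\,\mathbb E[\tau_{c'}\mid x_0=e]. \tag{24}
$$

This proves (i). We also have $\phi_{c'}\le\phi_c-(c'-c)$, so $\tau_c$ is nondecreasing in $c$.

*Continuity and range.* The function $\phi_c$ is real analytic, because $H_c$ is the Gaussian smoothing of a bounded function. It is not identically zero, so its zero set is null. Thus $\tau_c$ is almost surely continuous at each fixed $c$, and $\bar\tau$ is continuous. Now (24) gives $p'=\bar\tau$.

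As $c\downarrow0$, we have $\sup G_c=O(c)$. Hence $p\to0$ and $\bar\tau\to1$.

If $c_\infty=\infty$, the inequalities $p\ge c$ and $\phi_c\le q-c$ show that $p$ and $\bar\tau$ tend to infinity with $c$.

If $c_\infty<\infty$, let $\Pi=\sum_j(A^j)^\top MA^j\succeq M$. Every bounded stopping time $\tau$ satisfies

$$
\mathbb E\sum_{j<\tau}\big(c_\infty-q(x_j)\big)=\mathbb E\,x_\tau^\top\Pi x_\tau-\mathbb E\,x_0^\top\Pi x_0.
$$

Truncated hitting times of high levels of $q$ make the right side arbitrarily large. Thus $p\to\infty$ as $c\uparrow c_\infty$. The monotone derivative $\bar\tau$ must then diverge as well.

*Strict slope.* For small $u>0$,

$$
\bar\tau(c+u)-\bar\tau(c)\ge\mathbb P(0\le\phi_c(W)<u)\ge u/C.
$$

To see the last inequality, note that $\phi_c$ is negative on a ball around zero and at least one on a translate of that ball. It is also locally Lipschitz. So each segment joining corresponding points of the two balls meets $\{0\le\phi_c<u\}$ in length at least $u/C$. It follows that $r$ is strictly decreasing, and that $r'<0$ wherever $r'$ exists.

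*Absolute continuity.* Fix $0<c_1<c_2<c_\infty$. On the open set $O=\{\phi_{c_1}>0>\phi_{c_2}\}$, let $\iota(x)$ be the unique $c$ with $\phi_c(x)=0$. The function $\iota$ is locally Lipschitz, because $\phi_c$ decreases in $c$ at rate at least one.

We claim that $Z=\{x\in O:\nabla\iota(x)=0\}$ is null. For a multi-index $\mathbf a$, put

$$
F_{\mathbf a}(x)=(\partial^{\mathbf a}\phi_c)(x)\big|_{c=\iota(x)}.
$$

By (24) and Gaussian smoothing, $\partial^{\mathbf a}\phi_c$ is Lipschitz in $c$. So, at every point of $Z$, the function $F_{\mathbf a}$ is differentiable, and its partial derivatives are the functions $F_{\mathbf a'}$ of the next order.

If $F_{\mathbf a}$ vanishes almost everywhere on $Z$, then so does its gradient, by the density theorem. Since $F_0=0$, induction shows that every $F_{\mathbf a}$ vanishes almost everywhere on $Z$. If $Z$ had positive measure, some analytic function $\phi_c$ would vanish to infinite order at a point. This is impossible, and the claim follows.

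The gradient of a locally Lipschitz function vanishes almost everywhere on the preimage of a null set. Hence $\iota^{-1}(E)$ is null whenever $E$ is null. The step function $c\mapsto\tau_c$ can jump in $(c_1,c_2)$ only at the values $\iota(x_j)$, and each $x_j$ has a density. So the measure $d\bar\tau=\mathbb E\,d\tau_c$ gives no mass to null sets. This proves (ii). ∎

## Appendix II

*Proof of Lemma 2.* If $|\phi(x_j)|<u$ for some $j\le\tau$, then $\tau_{c-u}\le j<\tau_{c+u}$. For small $u$, Assumption 1 bounds the probability of such a near tie in an ideal cycle by

$$
\bar\tau(c+u)-\bar\tau(c-u)\le Cu.
$$

After enlarging $C$, the probability is at most $Cu$ for all $u\le1$.

Let $w=\lceil(\ln T)^2\rceil$. W.o.p., all ideal cycles have length at most $w$. At most $|I|$ of them start in $I$, and they are independent. A binomial tail bound, with a union bound over dyadic $u$, proves the first assertion.

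Call slot $k$ *urgent* if $\phi(e_k)\ge1$ and $\phi(e^*_k)\ge1$. By (6), w.o.p., every $w$ consecutive slots contain an urgent one. In an urgent slot, either the team receives a delivery and the next slot is synchronized, or the team incurs regret at least one. Hence a maximal run of unsynchronized slots in $I$ has length at most $w$ times one plus its regret.

Call a synchronized slot with $\delta_k\ne\delta^*_k$ a *break*. Every run, except possibly the first, follows a break in $I$. The regret of a break is $|\phi(e^*_k)|$. By the first assertion, the number of breaks is $\lesssim1+u|I|+\Psi_I/u$. So, w.o.p.,

$$
K_I\lesssim1+u|I|+\Psi_I/u\quad\text{for all }u\in[1/T,1].
$$

If $\Psi_I\le|I|$, take $u=\max\{1/T,\sqrt{\Psi_I/|I|}\}$. Otherwise use $K_I\le|I|$. In both cases $K_I\lesssim1+\sqrt{|I|\Psi_I}$. Since $K_I\le T$ always, the $L^2$ bound follows. ∎

*Proof of Lemma 3.* Let $\mathcal C=\{\phi<0\}$, $f(x)=\mathbb E[\tau\mid x_0=x]$ and $F(y)=\mathbb Ef(y+W)$. Both functions are bounded, $F$ is smooth, and

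$$
f(x)=\mathbb I[x\in\mathcal C]\,(1+F(Ax)).
$$

Take $L=1$ and a smooth, compactly supported $v_0$. Then

$$
\mathsf s=\operatorname{div}v_0(x_0)-v_0(x_0)^\top x_0+\mathbb I[x_0\in\mathcal C]\,(Av_0(x_0))^\top W_1.
$$

Using $\mathbb E[Wf(y+W)]=\nabla F(y)$, we find

$$
\mathbb E[\mathsf s\tau]=\int_{\mathcal C}\operatorname{div}\big[\varphi(x)(1+F(Ax))v_0(x)\big]\,dx.
$$

The bracket is an arbitrary smooth, compactly supported vector field. The indicator of $\mathcal C$ is not almost everywhere constant, so the integral is nonzero for some $v_0$. Hence $\chi>0$.

Now assume (12). With $x_{-1}=0$, telescoping gives the martingale representation

$$
\tau-\mathbb E\tau=\sum_{j\le\tau}\big[f(x_j)-F(Ax_{j-1})\big].
$$

We approximate this sum in $L^2$ in two steps. First, keep only the terms with $j<J$. Second, replace $f$ by a Gaussian mollification $\tilde f$, and $F$ by $\tilde F(y)=\mathbb E\tilde f(y+W)$.

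The vector field

$$
g(y,w)=-\int_0^\infty e^{-s}\,\mathbb E\,\nabla\tilde f\big(y+e^{-s}w+\sqrt{1-e^{-2s}}\,W\big)\,ds
$$

is bounded and has bounded derivatives. Integrating the Ornstein–Uhlenbeck equation over time shows that

$$
\operatorname{div}_wg-g^\top w=\tilde f(y+w)-\tilde F(y).
$$

For $L>J$, define a field by $v_j=Av_{j-1}+g(Ax_{j-1},W_j)$ for $j<J$, and by $v_j=Av_{j-1}$ for $J\le j<L$. Its score is the approximating sum plus one extra term,

$$
\mathbb I[\tau\ge L]\,(A^{L-J+1}v_{J-1})^\top W_L.
$$

With $l=L-J+1$, the second moment of this term is at most $\sup|v_{J-1}|^2\,\|A^l\|^2\,\mathbb P(\tau\ge l)$. By (12), a suitable $L$ makes it arbitrarily small. Thus $\tau-\mathbb E\tau$ is an $L^2$ limit of scores, and $\chi=1$.

If the spectral radius of $A$ is at most one, then $\|A^k\|$ grows at most polynomially, and (6) gives (12). If $p$ is small, then so is $c$, and $\mathcal C$ lies in a slab of width $O(\sqrt c)$. Hence $\mathbb P(\tau\ge k)\le(C\sqrt c)^k$, which gives (12) for any $A$ once $p$ is small enough. ∎

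## Appendix III

*Proof of Proposition 2.* Fix a small $\eta>0$. It suffices to prove the proposition with $(1+O(\eta))\kappa$ in place of $\kappa$, since $\eta$ can then be sent to zero slowly. The constants $C$ below may depend on $\eta$.

An *$x$-cycle* follows the VoI rule for the price $p_x$ at which the demand is $x$. Choose $h>0$ so small that $[r-2h,r+2h]\subset(0,1)$ and the following hold for all $x,x'$ in that interval.

- **(F1)** The length $\tau+1$ of an $x$-cycle has mean $1/x$ and uniformly geometric residual tails. Also $\operatorname{Var}(1-x(\tau+1))\le(1+\eta)\sigma^2/x$.
- **(F2)** The expected regret of an $x$-cycle is at most $(1+\eta)(x-r)^2/(2\alpha x)$.
- **(F3)** An $x$-cycle and an $x'$-cycle driven by the same noise differ with probability at most $|1/x-1/x'|$.

Fact (F1) follows from (6) and continuity. Fact (F3) holds because the stopping times are ordered. For (F2), identity (9) at the two prices shows that the expected regret is

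$$
p-p_x+\frac{c(p_x)-c}{x}=\frac1x\int_p^{p_x}\big(r(p')-x\big)\,dp',
$$

and Assumption 1 gives the bound.

*Step 1: the policy.* Put $d=\lceil\ln\ln\ln T\rceil$ and $\hat m_k=T-k+m_*$. Define the margins

$$
b'_k=\sqrt d\,(k+d)^{-5/4}+\hat m_k^{-5/4},\qquad b_k=b'_k+\frac{\sqrt{\ln T}}{T}.
$$

Then $\max_kb_k\to0$ and $\sum_kb_k=o(\ln T)$.

The sensor draws $k_*$ uniformly from $\{0,\dots,d-1\}$ and $\Theta$ uniformly from $[0,1]$, independently. Let $m_0=T$, and let $m_j=\lceil Te^{-\eta(j+\Theta)}\rceil$ for those $j\ge1$ with $m_j\ge m_*$. The slots $T-m_j$ divide the horizon into blocks of lengths $\ell_j$. For $k$ in block $j$, the numbers $m_j$ and $\hat m_k$ are comparable.

For $k$ in block $j$, let $\xi_k$ be the projection of $\hat r_j$ onto $[r-h,r+h]$, minus $b_k$. Here

$$
\hat r_0=r,\qquad \hat r_{j+1}=\hat r_j-\frac{E_j}{m_{j+1}},\qquad E_j=\sum_{k\in\text{block }j}(\gamma_k-\xi_k).
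$$

The sensor first transmits at $k_*$. Afterward, a cycle that starts at slot $k$ is a $\xi_k$-cycle. For the analysis, the last cycle is continued beyond $T$. An emergency rule is added in Step 4.

*Step 2: regret.* Condition on $(\Theta,k_*)$. Let $\tilde E_j$ be the sum of $1-\xi_{\rm start}(\tau+1)$ over the cycles that start in block $j$ after $k_*$. These sums are orthogonal martingale increments. By (F1),

$$
\mathbb E\tilde E_j^2\le(1+\eta)\sigma^2(\ell_j+C).
$$

The difference $E_j-\tilde E_j$ has three sources: the start-up, the two cycles that cross the ends of the block, and the changes of $b_k$ within cycles. The margins have bounded total variation, and residual cycle lengths have geometric tails. Hence $\|E_j-\tilde E_j\|_2\le Cd$.

Let $E_j^{\max}$ be the largest absolute partial sum of $E_j$. For partial sums, the same remainder is at most a constant times the longest cycle meeting the block, with the start-up contributing only to block $0$. Burkholder's inequality therefore gives, for every fixed $s\ge2$,

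$$
\|E_j^{\max}\|_s\le C\sqrt{m_j},\qquad \|\hat r_j-r\|_s\le Cm_j^{-1/2}. \tag{25}
$$

By orthogonality, we also have

$$
\mathbb E(\hat r_j-r)^2\le(1+\eta)\sigma^2\sum_{l<j}\frac{\ell_l}{m_{l+1}^2}+Cd^2m_j^{-3/2}.
$$

Multiply by $\ell_j$ and sum. Since $\ell_l/m_{l+1}\le(1+O(\eta))\ln(m_l/m_{l+1})$, this yields

$$
\sum_j\ell_j\,\mathbb E(\hat r_j-r)^2\le(1+O(\eta))\sigma^2\ln(T/m_*)+O(d^2). \tag{26}
$$

The start-up has expected regret at most $e^{Cd}=o(\ln T)$. By (F2), the later expected regret is at most

$$
\frac{1+\eta}{2\alpha}\,\mathbb E\sum_{\rm cycles}(\xi_{\rm start}-r)^2(\tau+1).
$$

The process $\xi_k$ is predictable, and expected residual cycle lengths are bounded. So the last expectation is at most

$$
\sum_k\mathbb E(\xi_k-r)^2+C+C\sum_k\mathbb E|\xi_k-\xi_{k-1}|.
$$

The final sum is bounded, by (25). The first sum is at most the left side of (26) plus $C\sum_kb_k$. This proves (c).

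*Step 3: traffic.* Because $\Theta$ is uniform, a slot $k\ge1$ starts a block with probability at most $C/\hat m_k$. By (25),

$$
\mathbb E|\xi_k-\xi_{k-1}|\le|b_k-b_{k-1}|+C\hat m_k^{-3/2}. \tag{27}
$$

Let $\mathcal B_k=\mathbb E[\gamma_k-\xi_k\mid\Theta,k_*]$. If $k-w>k_*$, then

$$
|\mathcal B_k|\le Ce^{-w/C}+Cw\sum_{l=k-w+1}^{k}\mathbb E\big[|\xi_l-\xi_{l-1}|\,\big|\,\Theta,k_*\big]. \tag{28}
$$

To prove (28), freeze the rate at $\xi_{k-w}$ for all cycles that start from slot $k-w$ onward. By (F3), the second term bounds the effect of this change on $\gamma_k$, and it also bounds the mean of $|\xi_k-\xi_{k-w}|$. With the rate frozen, (F1) and the argument for (13) give a transmission probability of $\xi_{k-w}+O(e^{-w/C})$ at slot $k$.

For $k\ge2d$, let $n_k=\min(k+d,\hat m_k)$. Take $w=\lceil C'\ln n_k\rceil$ with $C'$ large. Then (27) and (28) give, uniformly in $k$,

$$
\mathbb E|\mathcal B_k|\le Cn_k^{-2}+Cw^2\big(b'_k/n_k+\hat m_k^{-3/2}\big)=o(b'_k).
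$$

By the recursion for $\hat r_j$, the mean of the target in force at slot $k$ differs from $r$ by at most

$$
C\sum_{l<k}\frac{\mathbb E|\mathcal B_l|}{\hat m_l}\le\frac{Cd}{T}+o(1)\sum_{l<k}\frac{b'_l}{\hat m_l}=o(b_k).
$$

By (25) with $s=4$, the projection changes this mean by $O(\hat m_k^{-2})$. Hence $g_k=r-(1+o(1))b_k$ for $k\ge2d$.

For $k<2d$, we have $\xi_k=r-b_k$ and $b_k\ge d^{-3/4}/4$. Take $w=\lceil C'\ln d\rceil$. If $k_*<k-w$, then (28) gives $\mathcal B_k=o(b_k)$. If $k_*>k$, then $\gamma_k=0$. The other values of $k_*$ have probability $O(\ln d/d)=o(b_k)$. Thus $g_k\le r-b_k/2$. These slots contribute at most $2d$ to $\sum_k(r-g_k)$. This proves (b).

*Step 4: the quota.* Declare an emergency at the first slot $k$ with

$$
\sum_{l<k}(\gamma_l-r)>h(T-k)+m_*^{1/2+\nu}.
$$

The sensor then transmits at once and continues with period $\lceil1/(r-h)\rceil$. The threshold is overshot by at most one, and at most $(r-h)(T-k)+1$ packets follow. This proves (a).

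It remains to check that the emergency rule preserves (b) and (c). Suppose that $|\hat r_l-r|\le h/2$ for all $l\le j$. For $k$ in block $j$, the recursion for $\hat r_j$ gives

$$
\sum_{l<k}(\gamma_l-r)\le(T-k)(r-\hat r_j)+E_j^{\max}.
$$

An emergency in block $j$ then requires $E_j^{\max}\ge m_j^{1/2+\nu}/C$. By (25) with a large $s$, the probability of an emergency by slot $k$ is $O(\hat m_k^{-3})$.

The emergency rule therefore changes $g_k$ by $o(b_k)$. Each slot from the emergency onward has bounded conditional expected regret, so the added regret is $O(\sum_k\hat m_k^{-3})=o(1)$. Properties (b) and (c) are preserved. ∎
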